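\documentclass[10pt,journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\PQ}{\mathcal{N}^{PQ}}
\newcommand{\K}{\mathcal{K}}

\title{{\huge A Short Proof of the Chen--Wang Load-Flow Theorem for DC Distribution Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For DC distribution networks with strict security constraints, Chen and Wang gave a convex program whose optimizers solve the load-flow equations, provided that $2v^{\min}>v^{\max}>v_0>v^{\min}$. We prove their theorem with one chain of inequalities and one perturbation. In place of their voltage condition, the proof needs only a non-negative slack-bus voltage $v_0$.
\end{abstract}

\section{Introduction}
An operating point of a DC distribution network has to solve a quadratic system while respecting voltage and current limits. Chen and Wang \cite{ChenWang} showed that, for strict limits and under a condition on the voltage bounds, every optimizer of a certain convex program yields such a point. Their proof, the only one we know of, tightens two families of relaxed constraints in turn and analyses a quadratic function for each. Here we tighten both families at once, using the fact that an affine function with non-negative coefficients is non-decreasing. The argument invokes no other result, and it weakens the voltage condition to non-negativity of the slack-bus voltage. We also show by an example that feasibility of the program cannot replace the existence of an optimizer. For completeness, we derive the companion uniqueness theorem of \cite{ChenWang} by a classical midpoint argument.

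\section{Problem Formulation}
The model is that of \cite{ChenWang}. The network may be radial or meshed, bus $0$ is the slack bus, and the notation is as follows:
\begin{itemize}
\item $\PQ=\{1,\dots,N\}$ collects the $PQ$ buses;
\item $\K(n)\subseteq\{0,\dots,N\}$ is the non-empty set of neighbours of bus $n$, and $\K'(n)=\K(n)\setminus\{0\}$;
\item $g_{nk}>0$ is the conductance of the line from $n$ to $k\in\K(n)$, and $G_n=\sum_{k\in\K(n)}g_{nk}>0$;
\item $v_n\in\mathbb{R}$ and $p_n\in\mathbb{R}$ are the voltage and the injected power at bus $n$;
\item $c_n=g_{n0}v_0$ if $0\in\K(n)$, and $c_n=0$ otherwise.
\end{itemize}
The voltage $v_0$ and the injections $p_1,\dots,p_N$ are given, and $v=(v_1,\dots,v_N)$ is unknown. From now on, $n$ ranges over $\PQ$.

The load-flow equations $p_n=v_n\sum_{k\in\K(n)}g_{nk}(v_n-v_k)$ can be written as
\begin{equation}\label{eq:lf}
G_nv_n^2=p_n+c_nv_n+\sum_{k\in\K'(n)}g_{nk}v_nv_k .
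\end{equation}
For given positive limits $v^{\min}$, $v^{\max}$ and $i^{\max}_{nk}$, the security constraints are the strict inequalities
\begin{gather}
v^{\min}<v_n<v^{\max},\label{eq:s1}\\
|g_{nk}(v_n-v_k)|<i^{\max}_{nk},\quad k\in\K(n).\label{eq:s2}
\end{gather}
The questions are whether \eqref{eq:lf}--\eqref{eq:s2} has a solution, and whether it can have two.

\section{Main Results}
\subsection{Existence}
The program of \cite{ChenWang} introduces variables $\alpha_n$ and $\beta_{nk}$ in place of $v_n^2$ and $v_nv_k$.

\begin{thm}\label{thm:1}
Let $v_0\ge0$, and let $(\alpha^\star,\beta^\star,v^\star)$ be any optimizer of the convex program
\begin{align}
[\mathbf{P1}]\quad\max_{\alpha,\beta,v}\quad&\sum_{n=1}^Nv_n\notag\\
\mathrm{s.t.}\quad&\eqref{eq:s1},\ \eqref{eq:s2},\notag\\
&G_n\alpha_n=p_n+c_nv_n+\sum_{k\in\K'(n)}g_{nk}\beta_{nk},\label{eq:bal}\\
&v_n^2\le\alpha_n,\label{eq:al}\\
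&\beta_{nk}\ge0,\quad\beta_{nk}^2\le\alpha_n\alpha_k,\quad k\in\K'(n).\label{eq:be}
\end{align}
Then $v^\star$ solves \eqref{eq:lf}--\eqref{eq:s2}.
\end{thm}

This contains \cite[Theorem~1]{ChenWang}, whose hypothesis $2v^{\min}>v^{\max}>v_0>v^{\min}$ forces $v_0>0$. In \cite{ChenWang}, constraint \eqref{eq:be} is also listed for $k=0$. That makes no difference: $\beta_{n0}$ and $\alpha_0$ occur nowhere else, and $\beta_{n0}=0$ meets the extra constraints for any $\alpha_0\ge0$.

\begin{rem}
Both Theorem~\ref{thm:1} and the original theorem are statements about optimizers. The discussion after \cite[Theorem~1]{ChenWang} infers that, under the voltage condition, feasibility of $\mathrm{P1}$ already guarantees a solution of \eqref{eq:lf}--\eqref{eq:s2}. This inference fails, because the supremum need not be attained. Take $N=1$, $v_0=g_{10}=i^{\max}_{10}=1$, $v^{\min}=0.9$, $v^{\max}=1.1$ and $p_1=2$. The voltage condition holds, and each $v_1\in(0.9,1.1)$ is feasible with $\alpha_1=2+v_1$. However, \eqref{eq:lf} reads $v_1^2=2+v_1$, and its roots $2$ and $-1$ both violate \eqref{eq:s1}.
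\end{rem}

\begin{rem}
The ingredients of our proof have precedents. Conic load-flow formulations go back to Jabr \cite{Jabr}. Improving a point at which a cone constraint is slack is a standard route to exactness; see \cite{FarivarLow} and, for optimal power flow in DC networks, \cite{GanLow,Li}. The idea of raising one voltage inside the strict limits is taken from \cite{ChenWang}. The closest use of monotonicity is by Dvijotham, Mallada and Simpson-Porco \cite{DMS}, who write the load-flow equations as a monotone fixed-point problem in the squared voltages. With the Knaster--Tarski theorem and an M-matrix bound, they prove exactness of a relaxation without security constraints, for radial AC networks with a uniform $R/X$ ratio. Taheri and Kekatos \cite{TK} adapt this fixed-point map to meshed DC networks.

The simplification here comes from applying monotonicity to the affine constraint \eqref{eq:bal} itself. That constraint determines $\alpha$ as a non-decreasing function of $(v,\beta)$, and a larger $\alpha$ only loosens \eqref{eq:al} and \eqref{eq:be}. No fixed-point theorem is then needed. Nor do we have to compare a voltage with the vertex of a parabola, which is where \cite{ChenWang} twice uses its voltage condition.
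\end{rem}

\subsection{Uniqueness}
The next statement is \cite[Theorem~2]{ChenWang} in the present notation. It is independent of Theorem~\ref{thm:1}.

\begin{thm}\label{thm:2}
The system \eqref{eq:lf}--\eqref{eq:s2} cannot have two distinct solutions unless the following program is feasible:
\begin{align}
[\mathbf{P2}]\quad\min_{\gamma,v}\quad&\sum_{n=1}^Nv_n\notag\\
\mathrm{s.t.}\quad&\eqref{eq:s1},\ \eqref{eq:s2}\text{ with $\le$ in place of $<$},\notag\\
&(2G_nv_n-c_n)\gamma_n\notag\\
&\quad=\sum_{k\in\K'(n)}g_{nk}(v_k\gamma_n+v_n\gamma_k),\label{eq:ker}\\
&\sum_{n=1}^N\gamma_n^2=1.\label{eq:unit}
\end{align}
\end{thm}

\begin{rem}
Chen and Wang deduce this from a theorem in \cite{WSL}. The proof below spells out the known fact that the Jacobian of a quadratic system is singular midway between two distinct solutions; see, e.g., \cite{MHH}. We claim no novelty for it.
\end{rem}

\section{Proofs}
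\subsection{Proof of Theorem \ref{thm:1}}
\begin{proof}
Write \eqref{eq:bal} as $\alpha_n=A_n(v,\beta)$, where
\[
A_n(v,\beta)=\frac1{G_n}\Big(p_n+c_nv_n+\sum_{k\in\K'(n)}g_{nk}\beta_{nk}\Big).
\]
Since $c_n\ge0$ and $g_{nk}>0$, the function $A_n$ is non-decreasing in every variable. Put $b_{nk}=\sqrt{\alpha_n^\star\alpha_k^\star}$. Then $\beta^\star_{nk}\le b_{nk}$ by \eqref{eq:be}, so for every $n$,
\begin{equation}\label{eq:chain}
(v_n^\star)^2\le\alpha_n^\star=A_n(v^\star,\beta^\star)\le A_n(v^\star,b).
\end{equation}

Suppose that $(v_m^\star)^2<A_m(v^\star,b)$ for some $m\in\PQ$. Obtain $v'$ from $v^\star$ by raising the $m$th entry so little that $(v'_m)^2<A_m(v^\star,b)$ and the strict inequalities \eqref{eq:s1}--\eqref{eq:s2} still hold. Set $\alpha_n'=A_n(v',b)$. By monotonicity, \eqref{eq:chain} and the choice of $v'$, for every $n$,
\[
\alpha_n'\ge A_n(v^\star,b)\ge\max\{(v_n')^2,\alpha_n^\star\}.
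\]
Thus $(\alpha',b,v')$ satisfies \eqref{eq:bal} and \eqref{eq:al}, and it satisfies \eqref{eq:be} because $b_{nk}\ge0$ and $b_{nk}^2=\alpha_n^\star\alpha_k^\star\le\alpha_n'\alpha_k'$. It is a feasible point with a larger objective value, which is impossible.

Hence equality holds throughout \eqref{eq:chain} for every $n$. As the voltages are positive by \eqref{eq:s1}, this gives $b_{nk}=v_n^\star v_k^\star$, and the equality $(v_n^\star)^2=A_n(v^\star,b)$ is then \eqref{eq:lf}. Finally, \eqref{eq:s1}--\eqref{eq:s2} are constraints of $\mathrm{P1}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:2}}
\begin{proof}
Write two distinct solutions as $v+t\gamma$ and $v-t\gamma$, where $t>0$ and $\gamma$ satisfies \eqref{eq:unit}. Their midpoint $v$ satisfies \eqref{eq:s1}--\eqref{eq:s2}, since these constraints define a convex set. Subtracting \eqref{eq:lf} at $v-t\gamma$ from \eqref{eq:lf} at $v+t\gamma$ gives
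\[
4tG_nv_n\gamma_n=2tc_n\gamma_n+2t\sum_{k\in\K'(n)}g_{nk}(v_k\gamma_n+v_n\gamma_k).
\]
Division by $2t$ yields \eqref{eq:ker}, so $(\gamma,v)$ is feasible for $\mathrm{P2}$.
\end{proof}

\end{document}
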